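# A Short Proof of the Consistency of Barron Density Estimates in φ-Divergences

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the three consistency theorems of Berlinet, Vajda, and van der Meulen for the Barron estimator. The density $f$ is taken with respect to a nonatomic probability measure on the line, and the estimator uses $m_n$ equiprobable cells, where $m_n\to\infty$ and $m_n/n\to0$. For convex $\phi$ with $\phi(0)<\infty$, the $\phi$-divergence tends to zero almost surely and in expectation for every $f$ if $\phi(t)=O(t)$ at infinity, and whenever $f\log f$ is integrable if $\phi(t)=O(t\log t)$. Convergence in expectation also holds if $t\phi(1/t)+\phi(t)$ is $O(t\log t)$ or $O(t^2)$, under Hölder-type moment conditions on $(f,\log f)$ or $(f^2,1/f)$, respectively. The proof uses three binomial moments and Hoeffding's inequality. It uses no earlier consistency theorem.**

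***Index Terms*—Barron density estimate, Csiszár divergence, information divergence, chi-square divergence, strong consistency.**

## I. INTRODUCTION

Barron [2] proposed mixing the histogram with a reference density, so that the estimate never vanishes. Barron, Györfi, and van der Meulen [3] studied the consistency of such estimates in total variation and in two information divergences. Györfi *et al.* [4] treated the $\chi^2$-divergence. Berlinet, Vajda, and van der Meulen [1] extended these results to wide classes of the $\phi$-divergences of Csiszár [5].

The proof in [1] consists of nine lemmas. It imports three consistency results from [3] and one from [4], adds two uniform integrability arguments, and compares convex functions case by case. The most delicate imported result is almost sure consistency in information divergence when $m_n/n$ tends to zero arbitrarily slowly.

That result can now also be deduced from tail bounds for the Laplace estimator. Canonne, Sun, and Suresh [6] obtain such a bound by Poissonization, coupling, and bounded differences. Mourtada [7] obtains one from a Hellinger bound and high moments of the contribution of underestimated cells. These bounds give rates, but their proofs are much longer than consistency requires. For countable alphabets, Silva [8] gives another argument under stronger conditions on the partitions.

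In this paper we prove all three theorems of [1] directly. There are three simplifications.

1. *Information divergence is reduced to the $L_1$ sampling error.* Bounding a divergence by total variation times a function of the largest likelihood ratio is a familiar device (see [9]). Applied directly, it costs a factor $\log n$, which is too much when $n/m_n$ grows slowly. We instead take the minimum of the estimate and the cell average of $f$. This costs only $\log(1+n/m_n)$, and one inequality then gives both almost sure and expected consistency.
2. *One approximation lemma replaces the uniform integrability arguments.* The two $\chi^2$-divergences are controlled by the same integral, to which this lemma applies.
3. *One compactness argument replaces the four comparison lemmas.*

The remaining ingredients are not new. Comparing divergences through their convex functions is standard [1], [9]. The union bound in Lemma 3 is the usual proof of the Bretagnolle–Huber–Carol inequality [10]. The inverse binomial moment in Lemma 2 is classical (see, e.g., [6]). The second-moment calculation and the use of Jensen's inequality for the reversed information divergence follow Lemmas 5 and 3 of [1].

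## II. THE ESTIMATOR

Let $\nu$ be a nonatomic Borel probability measure on $R$ with distribution function $G$. Write $\|\cdot\|_p$ for the norm of $L_p(\nu)$ and $\mathbb F_\nu$ for the set of probability densities with respect to $\nu$. The observations $X_1,X_2,\dots$ are independent with distribution $\mathrm d\mu=f\,\mathrm d\nu$, where $f\in\mathbb F_\nu$. The symbols $P$, $E$, and "a.s." refer to the observations. The empirical distribution of the first $n$ of them is $\mu_n$.

Throughout, $m_n$ are positive integers with

$$m_n\to\infty,\qquad m_n/n\to0. \tag{1}$$

The partition $\mathcal P_n$ consists of the intervals

$$\{x:(i-1)/m_n<G(x)\le i/m_n\},\qquad 1\le i\le m_n,$$

with the null set $\{G=0\}$ joined to the first. Each cell has $\nu$-measure $1/m_n$. The *Barron estimator* is

$$f_n(x)=a_n\,(n\mu_n(A)+1),\qquad x\in A\in\mathcal P_n,\qquad a_n=\frac{m_n}{n+m_n}. \tag{2}$$

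Equivalently, $f_n=(1-a_n)f_n^H+a_n$, where $f_n^H=m_n\mu_n(A)$ on $A$ is the histogram. Thus $f_n\in\mathbb F_\nu$, $f_n\ge a_n$, and $a_n\to0$.

For $u\in L_1(\nu)$, let $T_nu$ be the function equal to $m_n\int_Au\,\mathrm d\nu$ on each cell $A$. We put

$$z_n=T_nf.$$

By Jensen's inequality, $T_n$ is a contraction of every $L_p(\nu)$. For nonnegative $u,v\in L_1(\nu)$, summation over the cells gives

$$\int u\,T_nv\,\mathrm d\nu=\int v\,T_nu\,\mathrm d\nu. \tag{3}$$

## III. THE DISTANCES

*Definition:* Let $\phi:(0,\infty)\to R$ be convex with $\phi(1)=0$. Put $\phi(0)=\lim_{t\downarrow0}\phi(t)$ and $\phi(\infty)/\infty=\lim_{t\to\infty}\phi(t)/t$. The *$\phi$-divergence* of $f$ from the positive density $f_n$ is

$$D_\phi(f,f_n)=\int f_n\,\phi(f/f_n)\,\mathrm d\nu .$$

The estimator is *consistent in $\phi$-divergence* in a model $\mathbb F\subset\mathbb F_\nu$ if $D_\phi(f,f_n)\to0$ a.s. for every $f\in\mathbb F$. It is *consistent in expected $\phi$-divergence* if $ED_\phi(f,f_n)\to0$ for every $f\in\mathbb F$.

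Subtracting $\phi'_+(1)(t-1)$ from $\phi$ changes neither $D_\phi$ nor any hypothesis below. We therefore assume $\phi\ge0$.

*Example:* Let $I(u,v)=\int u\log(u/v)\,\mathrm d\nu$ be the information divergence, with natural logarithms and $0\log0=0$. We need only four particular functions.

| Function | Divergence of $f$ from $f_n$ |
|---|---|
| $\psi_1(t)=\lvert t-1\rvert$ | $\lVert f-f_n\rVert_1$ |
| $\psi_2(t)=t\log t-t+1$ | $I(f,f_n)$ |
| $\psi_3(t)=(t-1)\log t$ | $I(f,f_n)+I(f_n,f)$ |
| $\psi_4(t)=(t-1)^2(1+1/t)$ | $\int (f^2/f_n+f_n^2/f)\,\mathrm d\nu-2$ |

Each is convex, vanishes at $1$, and is positive elsewhere. The last divergence is the sum of the direct and reversed $\chi^2$-divergences.

## IV. THE RESULTS

Fix $1\le\alpha,\beta\le\infty$ with

$$\frac1\alpha+\frac1\beta\le1, \tag{4}$$

and consider the models

$$\begin{aligned}
\mathbb F_{(1)}&=\{f\in\mathbb F_\nu: f\log f\in L_1(\nu)\},\\
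\mathbb F_{(2)}&=\{f\in\mathbb F_\nu: f\in L_\alpha(\nu),\ \log f\in L_\beta(\nu)\},\\
\mathbb F_{(3)}&=\{f\in\mathbb F_\nu: f^2\in L_\alpha(\nu),\ 1/f\in L_\beta(\nu)\}.
\end{aligned}$$

These include all the models of [1], where (4) is required to be strict except for the pairs $(1,\infty)$ and $(\infty,1)$ in $\mathbb F_{(2)}$. Hölder's inequality gives $\mathbb F_{(2)}\subset\mathbb F_{(1)}$. Densities in $\mathbb F_{(2)}$ or $\mathbb F_{(3)}$ are positive $\nu$-almost everywhere.

The theorems of [1] also assume that

$$T_nu\to u\quad\nu\text{-a.e., for every }u\in L_1(\nu). \tag{5}$$

This is verified there when $m_n$ runs through powers of a fixed integer. In fact the assumption is automatic.

*Proposition:* If $m_n\to\infty$, the partitions of Section II satisfy (5).

In the following theorems, $f_n$ is the estimator (2), conditions (1) and (4) are in force, and $\phi$ is as in the Definition.

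*Theorem 1:* Suppose $\phi(0)<\infty$. Then $f_n$ is consistent in $\phi$-divergence and in expected $\phi$-divergence

i) in $\mathbb F_\nu$, if $\phi(\infty)/\infty<\infty$;

ii) in $\mathbb F_{(1)}$, if $\phi(t)=O(t\log t)$ as $t\to\infty$.

Part i) covers total variation and the squared Hellinger distance. Part ii) covers the information divergence.

*Theorem 2:* If $t\phi(1/t)+\phi(t)=O(t\log t)$ as $t\to\infty$, then $f_n$ is consistent in expected $\phi$-divergence in $\mathbb F_{(2)}$.

This covers the reversed information divergence.

*Theorem 3:* If $t\phi(1/t)+\phi(t)=O(t^2)$ as $t\to\infty$, then $f_n$ is consistent in expected $\phi$-divergence in $\mathbb F_{(3)}$.

This covers both $\chi^2$-divergences.

## V. PROOFS OF THE RESULTS

*Proof of the Proposition:* The quantile function $Q(t)=\inf\{x:G(x)\ge t\}$ carries Lebesgue measure on $(0,1)$ to $\nu$. Since $G$ is continuous, $G(Q(t))=t$. Hence $(T_nu)(Q(t))$ is the average of the integrable function $u\circ Q$ over an interval of length $1/m_n$ containing $t$. By Lebesgue's differentiation theorem, it tends to $u(Q(t))$ for almost every $t$. This is (5). □

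The theorems rest on four lemmas.

*Lemma 1:* If $u\in L_\alpha(\nu)$, $v\in L_\beta(\nu)$, and (4) holds, then

$$\int|T_nu-u|\,|v|\,\mathrm d\nu\to0 .$$

In particular, $\|z_n-f\|_1\to0$ for every $f\in\mathbb F_\nu$.

*Proof:* For bounded $u$, use (5) and dominated convergence. This settles the case $\alpha=\infty$. Otherwise compare $u$ with a bounded function $u'$. By Hölder's inequality and the contraction property, the upper limit of the integral is at most $2\|u-u'\|_\alpha\|v\|_\beta$, which can be made arbitrarily small. The last assertion is the case $\alpha=1$, $\beta=\infty$, $v=1$. □

*Lemma 2:* Put $g_n=(1-a_n)z_n+a_n$. At every point of $R$,

$$Ef_n=g_n,\qquad Ef_n^2\le g_n^2+a_ng_n,\qquad z_n\,E\frac1{f_n}\le\frac1{1-a_n}.$$

*Proof:* On a cell $A$ we have $f_n=a_n(N+1)$, where $N$ is binomial with parameters $n$ and $p=\mu(A)$. Also $a_nnp=(1-a_n)z_n$ there. This gives the mean, and the variance is at most $a_n^2np\le a_ng_n$. Finally,

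$$(1-a_n)z_n\,E\frac1{f_n}\le E\frac{(n+1)p}{N+1}=\sum_{k=0}^n\binom{n+1}{k+1}p^{k+1}(1-p)^{n-k}\le1.\qquad\square$$

*Lemma 3:* Put $\Delta_n=\|f_n-z_n\|_1$ and $\ell_n=\log(1/a_n)$. Then $\ell_n\Delta_n\to0$ a.s. and in mean. Since $\ell_n\to\infty$, the same is true of $\Delta_n$.

*Proof:* We have

$$\Delta_n\le\|f_n^H-z_n\|_1+2a_n=2\max_B\,(\mu_n(B)-\mu(B))+2a_n,$$

where $B$ runs through the $2^{m_n}$ unions of cells. Hoeffding's inequality [11] states that $P(\mu_n(B)-\mu(B)>\varepsilon)\le e^{-2n\varepsilon^2}$ for each $B$ and each $\varepsilon>0$. With $\varepsilon_n=\sqrt{(m_n+\log n)/n}$, it gives

$$P(\Delta_n>2\varepsilon_n+2a_n)\le2^{m_n}e^{-2m_n}n^{-2}\le n^{-2}.$$

By the Borel–Cantelli lemma, a.s. $\Delta_n\le2(\varepsilon_n+a_n)$ for all large $n$. Since $\Delta_n\le2$, also $E\Delta_n\le2(\varepsilon_n+a_n+n^{-2})$.

Now $\ell_n=\log(1+n/m_n)\le\log(1+n)$. Thus, by (1), each of

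$$\ell_n\sqrt{m_n/n},\qquad \ell_n\sqrt{(\log n)/n},\qquad \ell_na_n,\qquad \ell_nn^{-2}$$

tends to zero. Both assertions follow. □

*Lemma 4:* Let $\psi$ be one of $\psi_1,\dots,\psi_4$, and suppose that $\phi=O(\psi)$ both at $0$ and at $\infty$. If $D_\psi(f,f_n)\to0$ a.s. or in mean, then $D_\phi(f,f_n)\to0$ in the same sense.

*Proof:* Given $\varepsilon>0$, choose an open interval around $1$ on which $\phi\le\varepsilon$. Outside it, $\phi/\psi$ is continuous and is bounded near $0$ and $\infty$, so it is bounded by a constant $C_\varepsilon$. Hence $\phi\le\varepsilon+C_\varepsilon\psi$ on $(0,\infty)$, and also at $0$ by passage to the limit. Integration gives

$$0\le D_\phi(f,f_n)\le\varepsilon+C_\varepsilon D_\psi(f,f_n).$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. □

Since $\phi\ge0$, the hypotheses of Theorems 1 i), 1 ii), 2, and 3 give $\phi=O(\psi)$ at both ends for $\psi=\psi_1,\psi_2,\psi_3,\psi_4$, respectively. By Lemma 4, it suffices to treat these four functions.

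*Proof of Theorem 1:* i) By Lemmas 1 and 3,

$$\|f-f_n\|_1\le\|f-z_n\|_1+\Delta_n\to0\quad\text{a.s. and in mean.}$$

ii) Put $w_n=\min(z_n,f_n)$. Then $\|w_n-f\|_1\le\|z_n-f\|_1+\Delta_n\to0$ a.s. and in mean. Since $f_n$ is constant on cells,

$$\int f\log f_n\,\mathrm d\nu=\int z_n\log f_n\,\mathrm d\nu=\int w_n\log f_n\,\mathrm d\nu+\int(z_n-w_n)\log f_n\,\mathrm d\nu .$$

In the first term on the right, use $f_n\ge w_n$. In the second, use $\log f_n\ge-\ell_n$ and $0\le z_n-w_n\le|z_n-f_n|$. We obtain

$$0\le I(f,f_n)\le\int f\log f\,\mathrm d\nu-\int w_n\log w_n\,\mathrm d\nu+\ell_n\Delta_n. \tag{6}$$

The last term tends to zero a.s. and in mean by Lemma 3.

The function $t\log t$ is continuous and bounded below on $[0,\infty)$. Hence, on any probability space, $L_1$-convergence of $w_n$ to $f$ implies

$$\liminf_{n\to\infty}\int w_n\log w_n\ge\int f\log f,$$

by Fatou's lemma along almost everywhere convergent subsequences. Applying this under $\nu$, for almost every sample sequence, we get $I(f,f_n)\to0$ a.s. from (6). Applying it under $P\otimes\nu$, we get $EI(f,f_n)\to0$. □

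*Proof of Theorem 2:* Since $\mathbb F_{(2)}\subset\mathbb F_{(1)}$, we already know that $EI(f,f_n)\to0$. It remains to treat $EI(f_n,f)$. The inequality $\log t\le t-1$ and Lemma 2 give

$$E(f_n\log f_n)-g_n\log g_n=E\Big(f_n\log\frac{f_n}{g_n}\Big)\le\frac{Ef_n^2}{g_n}-g_n\le a_n .$$

By convexity of $t\log t$, we have $g_n\log g_n\le(1-a_n)T_n(f\log f)$. Integrate these two inequalities and subtract $E\int f_n\log f\,\mathrm d\nu=\int g_n\log f\,\mathrm d\nu$. The result is

$$EI(f_n,f)\le a_n+(1-a_n)\int(f-z_n)\log f\,\mathrm d\nu-a_n\int\log f\,\mathrm d\nu .$$

The right-hand side tends to zero, by Lemma 1 with $u=f$ and $v=\log f$. □

*Proof of Theorem 3:* Lemma 1 with $u=f^2$ and $v=1/f$ shows that

$$S_n=\int\frac{T_n(f^2)}{f}\,\mathrm d\nu\to\int f\,\mathrm d\nu=1 .$$

By Jensen's inequality, $1/z_n\le T_n(1/f)$. Hence Lemma 2 and (3) give

$$E\int\frac{f^2}{f_n}\,\mathrm d\nu\le\frac1{1-a_n}\int f^2\,T_n(1/f)\,\mathrm d\nu=\frac{S_n}{1-a_n}.$$

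Next, $g_n^2\le(1-a_n)z_n^2+a_n$ and $g_n\le z_n^2+1$. So Lemma 2 gives $Ef_n^2\le z_n^2+2a_n\le T_n(f^2)+2a_n$, and therefore

$$E\int\frac{f_n^2}{f}\,\mathrm d\nu\le S_n+2a_n\|1/f\|_1 .$$

Both upper bounds tend to $1$. As $D_{\psi_4}\ge0$, it follows that $ED_{\psi_4}(f,f_n)\to0$. □

## VI. CONCLUSIONS

Under (1) and the growth and moment conditions of Section IV, the three theorems of [1] follow from binomial moments, Hoeffding's inequality, and standard integration theory. The main step is inequality (6), which removes the need for a concentration theorem for the information divergence itself. The argument also allows equality in (4) and dispenses with (5) as a hypothesis.

The order structure of $R$ served only to construct the partitions and to prove (5). Theorems 1–3 therefore hold, with the same proofs, on any probability space with partitions into $m_n$ cells of equal measure satisfying (1) and (5). As in [1], Theorems 2 and 3 concern convergence in expectation only.
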